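# Global and Local Differential Privacy for the Influence Matrix of Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private collaborative bandits hide the users' clicks but treat the matrix $\mathbf W$, which records who influences whom, as public. We ask whether a learner in the CoLin model can still profit from $\mathbf W$ when $\mathbf W$ is itself the secret.

Suppose that changes of $\ell_1$ size $\eta$ in $\mathbf W$ must be hidden with budget $\epsilon$, and put $\xi=\eta/\epsilon$. Take $N$ users arriving at random, matrices of rank at most $k$, and $T\ge N/\xi$ rounds. For a fixed dimension and number of arms, we prove that the minimax regret is
$$\tilde\Theta\big(\sqrt{kT}+\min\{T\xi,\sqrt{NT}\}\big).$$
The upper bound holds under pure local privacy, with a server that never sees $\mathbf W$, and extends to every matrix through its effective rank. The lower bound holds even for a trusted server.

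Publishing a private version of $\mathbf W$ and then learning from it is polynomially worse. Already at rank $O(1/\xi)$, every such method has regret $\Omega(\sqrt{NT})$, the rate of users who do not collaborate at all.

**KEYWORDS:** Differential privacy; collaborative bandits; social influence; ridge regression

## 1 INTRODUCTION

A collaborative bandit learns about one user from the feedback of others. In CoLin [20], a user's expected reward is a weighted average of the preferences of the people who influence her, and the weights form a matrix $\mathbf W$. If $\mathbf W$ has rank $k$, a learner who knows it faces about $k$ estimation problems instead of $N$.

Wang et al. [19] studied this model under global and local differential privacy, with noise calibrated to the rows of $\mathbf W$. Their guarantees concern rewards. Even in their local model, where the server is not trusted with a single click, the server holds all of $\mathbf W$. Yet the list of people who shape someone's choices can be as sensitive as any one choice. How much of the benefit of collaboration survives when that list is private?

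The obvious approach is to release a private substitute for $\mathbf W$ and hand it to a bandit algorithm. We show that this approach can lose the whole benefit, and that a different one loses only what it must. The relevant parameter is $\xi=\eta/\epsilon$. If everyone spreads her weight evenly over at least $\Delta$ friends, then $\xi=4/(\epsilon\Delta)$ protects each friendship.

We give a locally private algorithm that adds $\tilde O(T\xi+N)$ to a regret bound governed by the effective rank of $\mathbf W$ (Theorems 1 and 2). Regret of order $\min\{T\xi,\sqrt{NT}\}$ is unavoidable near every matrix, even with a trusted server (Theorem 3). A method that sees $\mathbf W$ only through a private release made in advance must pay order $\min\{T\sqrt\xi,\sqrt{NT}\}$ (Theorem 4). For example, take $\xi=N^{-1/2}$, rank $O(\sqrt N)$ and $T=N^{3/2}$. Our regret is $\tilde O(N)$, while every release leads to regret $\Omega(N^{5/4})$.

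The main tool is a private regression method for a design matrix that no party holds. It must overcome two obstacles. First, an ill-conditioned problem needs many iterations, each of which spends privacy budget. We use a primal-dual iteration in which $\mathbf W$ appears only in a skew-symmetric term, so that it rotates the noise without amplifying it. Second, privacy noise scales with the regression residuals, which are as large as the error of a user learning alone. We remove this dependence by halving the noise repeatedly.

## 2 RELATED WORK

**Private bandits.** Earlier work protects rewards [15], rewards and contexts [16, 21], or records held in separate silos [22]. The closest paper is [19], which protects rewards in CoLin [20] and GOBLin [6] given a known network. We know of no earlier regret bound for CoLin with a private influence matrix, other than the $\tilde O(\sqrt{NT})$ obtained by ignoring it.

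**Private graphs and matrices.** Hiding an entry of a matrix is standard in private singular vector computation [10] and private linear programming [11]. Our local model is a weighted form of local edge privacy [7]. Recent work has greatly improved the private release of cuts and spectra [1, 8, 9, 13]. Theorem 4 limits every release, regardless of its form or running time. It rests on the same square-root phenomenon as the inner-product lower bound of McGregor et al. [14].

**Borrowed techniques.** Noisy gradient methods with many small steps are standard for private minimization [3] and saddle-point problems [5]. Skew-symmetric drift is a classical device for Gaussian diffusions [12], and shrinking a clipping radius in stages appears in [4]. The passage from Gaussian noise to pure privacy is due to Zou [23]. Our exploration rule is inverse gap weighting [2], analyzed by a pointwise form of the induction of Simchi-Levi and Xu [17]. The new technical step is Lemma 3. It shows that the clipped iteration halves the noise while almost preserving the $\ell_2$ size of all other errors, with no incoherence or spectral gap assumption.

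## 3 PRELIMINARIES

### 3.1 Collaborative Contextual Bandits

There are $N\ge2$ users, $K\ge2$ arms per round and $T\ge N$ rounds. User $v$ has an unknown parameter $\theta_v\in\mathbb R^d$ with $\|\theta_v\|\le1$. Row $u$ of $\mathbf W=(w_{uv})$ is a probability vector listing the influences on user $u$. Her effective preference is
$$\phi_u=\sum_v w_{uv}\theta_v,\qquad \|\phi_u\|\le1 .$$

A *context* consists of a user $u$ and $K$ arm vectors of norm at most 1. Contexts are i.i.d. The user is uniform, and the arm vectors follow an unknown distribution that may depend on her. Playing $x$ yields an independent reward in $[-1,1]$ with mean $x^\top\phi_u$. We write $R(T)$ for the expected regret against the best arm of each round.

The *effective rank* of $\mathbf W$ at scale $s$ is
$$k_{\mathbf W}(s)=\operatorname{tr}\big[\mathbf W^\top\mathbf W(\mathbf W^\top\mathbf W+s^2I)^{-1}\big],\qquad k_{\mathbf W}(0)=\operatorname{rank}\mathbf W .$$
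It is nonincreasing in $s$. Throughout, $\ell=\log(2dT)$, and $C$ denotes absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$ and treat $d$ and $K$ as fixed.

A random vector $G$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle x,G\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$. In that case $BG$ is $\|B\|\sigma$-sub-Gaussian and $\mathbb E\|BG\|^2\le\sigma^2\operatorname{tr}B^\top B$. By Hölder's inequality, the parameters of possibly dependent summands add.

### 3.2 Differential Privacy for the Influence Matrix

Fix $0<\eta\le\epsilon\le1$ and let $\xi=\eta/\epsilon$. Two influence matrices are *adjacent* if $\sum_{u,v}|w_{uv}-w'_{uv}|\le\eta$.

**Definition 1 (Global privacy).** The server knows $\mathbf W$. It is globally $\epsilon$-private if, for all fixed sequences of contexts and rewards, replacing $\mathbf W$ by an adjacent matrix multiplies the probability of any arm sequence by at most $e^\epsilon$.

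**Definition 2 (Local privacy).** The weight $w_{uv}$ is known only to $u$ and $v$. Each user computes her messages from her own weights, her own randomness and the public history. The protocol is locally $\epsilon$-private if the inequality of Definition 1 holds for every event concerning the full transcript of messages and arms.

Local privacy implies global privacy. As in [19], the other inputs are held fixed. The definitions therefore limit what the algorithm reveals about $\mathbf W$ beyond what the rewards themselves reveal.

## 4 LOCAL DIFFERENTIAL PRIVACY FOR THE INFLUENCE MATRIX

### 4.1 The Hidden-CoLin Algorithm

The algorithm takes two public tuning parameters, $k\ge1$ and $s\ge0$. Its regret bound applies when $k_{\mathbf W}(s)\le k$, and its privacy holds for every $\mathbf W$. Set
$$J_0=\lceil\log_2T\rceil,\qquad h=\frac1{9J_0(1+NT^2)},\qquad m=\frac{16}h,\qquad \kappa=1+3\sqrt{2d\log(4dNmJ_0T)},$$
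$$\beta=\frac1{2N^2T},\qquad L=\sqrt{2\log(4/\beta)},\qquad \bar s=s+\frac1T+8\kappa J_0(1+L)\xi,\qquad \nu=\frac{4\kappa J_0}{\bar s}.$$
Note that $\bar s\le s+1/T+C\sqrt d\,\ell^2\xi$.

Consider a batch of rounds. Let $V_u=\sum x_tx_t^\top$ and $b_u=\sum x_tr_t$, with both sums over the rounds of user $u$. Let $\bar n$ be the largest number of rounds of any user. Put $y_u=(V_u^{1/2})^{+}b_u$, where $+$ denotes the pseudoinverse. The stacked vector $y\in\mathbb R^{dN}$ is a noisy observation of $y^*=(V_u^{1/2}\phi_u)_u$. Define
$$\lambda=\bar n\bar s^2,\qquad A=\lambda^{-1/2}\operatorname{diag}(V_u^{1/2})(\mathbf W\otimes I_d),\qquad S=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}.$$

Ridge regression with parameter $\lambda$ amounts to solving $(I+S)z=(0,y)$. Here $z=(\alpha,\rho)$ consists of rescaled coefficients and residuals. For a public $z$, user $u$ can compute her two blocks of $Sz$ from her column and her row of $\mathbf W$:
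$$-\lambda^{-1/2}\sum_v w_{vu}V_v^{1/2}\rho_v,\qquad \lambda^{-1/2}V_u^{1/2}\sum_v w_{uv}\alpha_v. \tag{1}$$
Let $\Pi_R$ project each of the $2N$ blocks of $z$ onto the ball of radius $R$ in $\mathbb R^d$.

> **Algorithm 1: Private denoising**
>
> 1. Set $y^{(0)}=y$ and $J=\max\{0,\lceil\log_2\lambda^{-1/2}\rceil\}$.
> 2. For each stage $j=0,\dots,J-1$, set $\sigma=2^{-j}$ and $z_0=0$. For $i=0,\dots,m-1$:
>    - The server broadcasts $z_i$.
>    - The users return their blocks of $Sz_i+\zeta_i$, where $\zeta_i\sim\mathcal N(0,(\sigma^2/h)I)$ is fresh.
>    - The server sets $z_{i+1}=\Pi_{\kappa\sigma}\big(z_i-h[z_i+Sz_i+\zeta_i-(0,y^{(j)})]\big)$.
>
>    At the end of the stage, set $y^{(j+1)}=y^{(j)}-\bar\rho$, where $\bar\rho$ is the residual part of $\frac1m\sum_{i<m}z_i$.
> 3. For each $u$, return $\hat\phi_u\in\arg\min_{\|\phi\|\le1}\|V_u^{1/2}\phi-y^{(J)}_u\|$.

Since $\lambda\ge T^{-2}$, we have $J\le J_0$. Let $\Gamma=\min\{N,\ k+T\bar s^2\}$.

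> **Algorithm 2: Hidden-CoLin**
>
> 1. Each user keeps a copy of her row and a copy of her column. Independently for each copied entry, with probability $\beta$, she adds noise of density $\frac\nu2e^{-\nu|t|}$. She uses these copies in (1) from then on. The server sets all $\hat\phi_u=0$.
> 2. Epoch $q=1,2,\dots$ has two halves of $M_q=2^{q-1}N$ rounds each. At its start, set $\gamma_q=\sqrt{KM_q/(d\ell^4\Gamma)}$ and $U_u=I/T$ for all $u$.
> 3. Call a context of user $u$ *novel* if one of its arms has $x^\top U_u^{-1}x>1$. On a novel context in the first half, play such an arm and add $xx^\top$ to $U_u$.
> 4. In every other round, let $\hat g(a)$ be the gap of arm $a$ under $\hat\phi_u$, and fix an arm $\hat a$ of gap zero. Play each $a\ne\hat a$ with probability $p_q(a)=1/(K+\gamma_q\hat g(a))$, and play $\hat a$ otherwise.
> 5. After a complete epoch, recompute the $\hat\phi_u$ by running Algorithm 1 on its rounds.

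There are at most $J_0$ epochs.

### 4.2 Privacy Analysis of Hidden-CoLin

Smaller steps require more messages, but each message is proportionally noisier. As a result, the number of steps affects privacy only through the logarithm in $\kappa$.

**Lemma 1 (Curvature of the transcript).** *Fix the contexts, the rewards and a possible transcript. As a function of any one copied entry, with the others fixed, the log-density of the transcript has second derivative at least $-\nu^2$.*

*Proof.* The transcript determines all $V_u$, all states $z_i$ and all arm probabilities. Hence only the Gaussian densities of the replies depend on the copies. By (1), a copied entry enters one reply per step. It does so linearly, with a coefficient of norm at most $\sqrt{\bar n/\lambda}\,\kappa\sigma=\kappa\sigma/\bar s$. The noise variance is $\sigma^2/h$, so the step contributes at least $-h\kappa^2/\bar s^2$. There are at most $J_0^2m$ steps, and $hm=16$. ∎

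**Lemma 2 (Zou [23]).** *Let $f:\mathbb R\to(0,\infty)$ be bounded and differentiable, with $\log f(x)+\nu^2x^2/2$ convex. Let $g$ be the convolution of $f$ with $\frac\nu2e^{-\nu|t|}$. Then $\log((1-\beta)f+\beta g)$ is $\nu(1+L)$-Lipschitz.*

Appendix A includes the short proof.

**Theorem 1 (Privacy of Hidden-CoLin).** *Algorithm 2 is locally $\epsilon$-private.*

*Proof.* Choose a copied entry. Let $f(x)$ be the transcript density when that copy equals $x$, averaged over the perturbations of all other copies. The Gaussian densities being averaged have uniformly bounded values and derivatives, so $f$ is bounded and differentiable. Mixtures of log-convex functions are log-convex, so Lemma 1 shows that $f(x)e^{\nu^2x^2/2}$ is log-convex.

By Lemma 2, the final log-density is $\nu(1+L)$-Lipschitz in the unperturbed value of each copy. Every weight has two copies. Adjacent matrices therefore change the log-density by at most $2\nu(1+L)\eta\le\eta/\xi=\epsilon$. ∎

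### 4.3 Regret Analysis of Hidden-CoLin

We first bound the estimation error. For comparison, the raw vector $y$ can have squared error of order $dN$.

**Lemma 3 (Estimation error).** *Fix the matrices $V_u$ and the number $\bar n$. Suppose that no copy is perturbed and that $y-y^*$ is 1-sub-Gaussian. Then there is an event $\mathcal E$ of probability at least $1-1/T$ such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_u\|V_u^{1/2}(\hat\phi_u-\phi_u)\|^2\Big]\le Cd\,k_{\mathbf W}(\bar s)+Cd\ell^2N\min\{1,\lambda\}.$$

The proof is in Appendix B. The two terms are the usual variance and bias terms of ridge regression, up to factors of $d$ and $\ell$. The privacy parameter $\xi$ enters only by putting a floor under $\lambda$.

**Theorem 2 (Regret of Hidden-CoLin).** *If $k_{\mathbf W}(s)\le k$, then*
$$R(T)\le C\ell^3\sqrt{Kd}\,\min\Big\{\sqrt{NT},\ \sqrt{kT}+Ts+\sqrt d\,\ell^2\,T\xi\Big\}+Cd\ell^2N .$$

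The proof is in Appendix C. Consider the two extreme matrices discussed in [19]. For the identity, the bound is $\tilde O(\sqrt{NT})$, the rate for independent users. For the uniform matrix, it is $\tilde O(\sqrt T+T\xi+N)$. In that case, up to logarithms, hidden collaboration improves on independent learning until each user has been served about $\xi^{-2}$ times. With $\Delta$ friends per user, this is of order $\epsilon^2\Delta^2$ rounds.

Clicks can be protected at the same time. Each user can replace a reward $r$ by a random sign of mean $r\tanh(\epsilon'/2)$, which is locally $\epsilon'$-private. The signs follow the same model with rescaled parameters. Theorem 1 is unchanged, and the regret bound is multiplied by $\coth(\epsilon'/2)$.

## 5 LOWER BOUNDS UNDER GLOBAL DIFFERENTIAL PRIVACY

### 5.1 The Added Regret Is Necessary

**Theorem 3 (Regret with a trusted server).** *Let $d\ge2$, let $\mathbf W^0$ be any influence matrix, and put $\mu=\frac14\min\{\xi,\sqrt{N/T}\}$. Every globally $\epsilon$-private algorithm has*
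$$R(T)\ge\tfrac1{30}\min\{T\xi,\sqrt{NT}\}$$
*on some instance with $\mathbf W=(1-\mu)\mathbf W^0+\mu\mathbf P$, where $\mathbf P$ is an influence matrix supported on the first two columns.*

**Corollary 1 (Minimax regret).** *Fix $d,K\ge2$. For $2\le k\le N$ and $T\ge N/\xi$, the minimax regret over influence matrices of rank at most $k$ is*
$$\tilde\Theta\big(\sqrt{kT}+\min\{T\xi,\sqrt{NT}\}\big)$$
*under both global and local $\epsilon$-privacy.*

Both proofs are in Appendix D. The bounds of [19] for protecting rewards differ by about $\sqrt N$ between the two trust models. For protecting $\mathbf W$, in the range of the corollary, trusting the server saves at most logarithmic factors.

### 5.2 Publishing the Matrix Is Not Enough

Call an algorithm *release-based* if it accesses $\mathbf W$ only through an object $Y$ computed from $\mathbf W$ before learning starts. The object may be a synthetic network, a kernel, an embedding or a clustering. We allow approximate privacy: for adjacent matrices and every set $O$,
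$$\mathbb P_{\mathbf W}(Y\in O)\le e^\epsilon\,\mathbb P_{\mathbf W'}(Y\in O)+\delta .$$

**Theorem 4 (Regret after a private release).** *Let $p=\lceil4/\xi\rceil$, $N\ge2p$ and $\delta\le\epsilon/1000$. Every release-based algorithm has*
$$R(T)\ge\tfrac1{500}\min\{T\sqrt\xi,\sqrt{NT}\}$$
*on some instance with $d=1$ and $\operatorname{rank}\mathbf W\le p+1$.*

The proof is in Appendix E. When $N\ge\xi^{-2}$ and $T=\lceil N/\xi\rceil$, this bound is $\Omega(N/\sqrt\xi)$. Hidden-CoLin has regret $\tilde O(N)$ on the same instances.

The reason for the gap is that a release must serve every possible preference vector. Hidden-CoLin spends its privacy budget only on the one that the rewards indicate.

## 6 CONCLUSION

The influence matrix of CoLin can be used far more accurately than it can be published. For low-rank matrices and $T\ge N/\xi$, we determined the cost of hiding it up to logarithms and attained that cost without a trusted server.

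The results have limits. The upper bound assumes i.i.d. contexts, uniform arrivals and a public bound on the effective rank, whereas [19] allows arbitrary arrival orders. We do not know whether the additive $\tilde O(N)$ term is needed when $T<N/\xi$, and we have not optimized the dependence on $d$ and $K$. The protocol uses polynomially many communication rounds and has not been evaluated empirically.

## APPENDIX

### A Proof of Lemma 2

The Laplace kernel gives $|g'|\le\nu g$. Fix $x$ and write $|f'(x)|=\nu(1+v)f(x)$. If $v\le L$, the required derivative bound at $x$ is immediate.

Otherwise, assume by symmetry that $f'(x)>0$. Convexity gives $f(x+t)\ge f(x)e^{\nu(1+v)t-\nu^2t^2/2}$, so
$$g(x)\ge\tfrac12f(x)\int_0^\infty e^{vt-t^2/2}\,dt\ge\tfrac12f(x)e^{v^2/2}.$$
Since $\beta=4e^{-L^2/2}$ and $L\ge1$, it follows that $\beta g(x)\ge(v-L)f(x)$. Hence, at $x$,
$$|(1-\beta)f'+\beta g'|\le\nu(1+L)(1-\beta)f+2\nu\beta g\le\nu(1+L)\big((1-\beta)f+\beta g\big).\qquad∎$$

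### B Proof of Lemma 3

Step 3 of Algorithm 1 projects $y_u^{(J)}$ onto a convex set containing $y_u^*$. It therefore suffices to bound $\|y^{(J)}-y^*\|^2$. If $\lambda\ge1$, then $J=0$ and $\mathbb E\|y-y^*\|^2\le dN$. So assume $\lambda<1$.

Let $\alpha^*=(\sqrt\lambda\,\theta_v)_v$. Then $y^*=A\alpha^*$ and $\|\alpha^*\|^2\le\lambda N$. Put
$$H=AA^\top(I+AA^\top)^{-1},\qquad B=I-h(I+S),\qquad \Lambda^2=1+\|A\|^2 .$$
Since $V_u\preceq\bar nI$, we have $A^\top A\preceq\bar s^{-2}\,\mathbf W^\top\mathbf W\otimes I_d$. Together with $\|\mathbf W\|^2\le N$ and $\bar s\ge1/T$, this gives
$$\operatorname{tr}H^2\le\operatorname{tr}H\le d\,k_{\mathbf W}(\bar s),\qquad 9h\Lambda^2\le1/J_0. \tag{2}$$
Because $S$ is skew-symmetric,
$$\|(I+S)^{-1}\|\le1,\qquad\|I+S\|\le\Lambda,\qquad\|B\|^2\le1-2h+h^2\Lambda^2\le1-h. \tag{3}$$

We construct decompositions
$$y^{(j)}=y^*+e_j+G_j,$$
in which $G_j$ is $2^{-j}$-sub-Gaussian and $e_j$ is controlled only in $\ell_2$. Start from $G_0=y-y^*$ and $e_0=0$. Consider a stage $j<J$, for which $\sigma=2^{-j}>\sqrt\lambda$. Bars denote averages over $0\le i<m$, and a subscript $\rho$ denotes the residual part of a vector.

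**Step 1: the noise alone.** Define an unclipped process by $\omega_0=0$ and
$$\omega_{i+1}=B\omega_i+h\big((0,G_j)-\zeta_i\big).$$
Then $\omega_i$ is the sum of $(I-B^i)(I+S)^{-1}(0,G_j)$ and a centered Gaussian vector. By (3), the covariance of the latter is at most $h\sigma^2\sum_{t\ge0}(1-h)^tI=\sigma^2I$. So $\omega_i$ is $3\sigma$-sub-Gaussian.

Summing the recursion and using $hm=16$ gives
$$\bar\omega=(I+S)^{-1}\big((0,G_j)-\bar\zeta-\omega_m/16\big).$$
Define $G_{j+1}=[(I+S)^{-1}(\bar\zeta+\omega_m/16)]_\rho$. The vector $\bar\zeta$ has covariance $\sigma^2I/16$. Hence $G_{j+1}$ is sub-Gaussian with parameter at most $\sigma/4+3\sigma/16\le\sigma/2$.

The residual part of $(I+S)^{-1}(0,G_j)$ is $(I-H)G_j$. Therefore
$$\bar\omega_\rho=G_j-HG_j-G_{j+1}. \tag{4}$$

These processes involve no clipping, so their sub-Gaussian bounds hold unconditionally. Let $\mathcal E$ be the event that, in every stage, every coordinate of $\omega_1,\dots,\omega_m$ has absolute value at most $3\sigma\sqrt{2\log(4dNmJ_0T)}$. A union bound over at most $2dNmJ_0$ coordinates gives $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, every block of $(\alpha^*,0)+\omega_i$ has norm at most $\kappa\sigma$, so $\Pi_{\kappa\sigma}$ fixes this point.

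**Step 2: the remaining error.** Work on $\mathcal E$, and put
$$\chi_i=z_i-(\alpha^*,0)-\omega_i,\qquad f=(-\alpha^*,e_j).$$
Projection is nonexpansive, and $(I+S)(\alpha^*,0)=(\alpha^*,y^*)$. Subtracting the two recursions thus gives
$$\|\chi_{i+1}\|\le\|\chi_i-h((I+S)\chi_i-f)\|=\|B\chi_i+hf\|. \tag{5}$$

We have $\|\chi_0\|=\|\alpha^*\|\le\|f\|$ and $\|B\|\le1-h/2$. By induction, $\|\chi_i\|\le2\|f\|$, and so $\|(I+S)\chi_i-f\|\le3\Lambda\|f\|$. Squaring (5) and using $\langle\chi_i,S\chi_i\rangle=0$ yields
$$\|\chi_{i+1}\|^2\le\|\chi_i\|^2-2h\big(\|\chi_i\|^2-\langle f,\chi_i\rangle\big)+9h^2\Lambda^2\|f\|^2 .$$
Sum over $i<m$, divide by $hm=16$, and apply Jensen's inequality and (2):
$$2\|\bar\chi\|^2-2\langle f,\bar\chi\rangle\le\|\alpha^*\|^2/16+\|f\|^2/J_0 .$$
Consequently,
$$\|f-\bar\chi\|^2\le(1+1/J_0)\|f\|^2+\|\alpha^*\|^2/16. \tag{6}$$

**Step 3: combining the stages.** Since $\bar\rho=\bar\omega_\rho+\bar\chi_\rho$, equation (4) gives $y^{(j+1)}=y^*+e_{j+1}+G_{j+1}$ with
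$$e_{j+1}=(f-\bar\chi)_\rho+HG_j .$$
By (6), on $\mathcal E$,
$$\|e_{j+1}\|\le(1+1/J_0)^{1/2}\big(\|e_j\|+2\|\alpha^*\|+\|HG_j\|\big).$$
As $(1+1/J_0)^{J/2}<2$, we obtain $\|e_J\|\le4J\sqrt{\lambda N}+2\sum_{j<J}\|HG_j\|$ on $\mathcal E$.

Finally, $\mathbb E\|HG_j\|^2\le4^{-j}\operatorname{tr}H^2$ and $\mathbb E\|G_J\|^2\le4^{-J}dN\le\lambda dN$. Minkowski's inequality and (2) give
$$\big(\mathbb E[\mathbf 1_{\mathcal E}\|y^{(J)}-y^*\|^2]\big)^{1/2}\le(4J+\sqrt d)\sqrt{\lambda N}+4\sqrt{d\,k_{\mathbf W}(\bar s)} .\qquad∎$$

### C Proof of Theorem 2

Some copy is perturbed with probability at most $2N^2\beta=1/T$. At a cost of 2 in regret, we may therefore analyze the algorithm without perturbations.

Draw a fresh context, independent of the run. Let $g(a)$ be the true gap of arm $a$. Under the estimates used during epoch $q$, let $\hat g_q(a)$ be its estimated gap and $\mathrm{err}_q(a)$ the error in its estimated mean. Define
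$$D_q=\max_a\big(|\mathrm{err}_q(a)|-g(a)/2\big)\in[0,2],\qquad F_q=\sum_ap_q(a)\,\mathrm{err}_{q+1}(a)^2 .$$

**Step 1: novel contexts are rare.** Each update of $U_u$ more than doubles its determinant. The first half of an epoch thus contains at most $dN\log_2(1+T^2)\le Cd\ell N$ novel rounds. The set of novel contexts only shrinks during this half. After it ends, a fresh context is therefore novel with probability at most $Cd\ell N/M_q$, averaged over the run.

**Step 2: from the sample to a fresh context.** Consider a complete epoch and condition on everything up to its midpoint. Let
$$\Sigma_u=\mathbb E\Big[\mathbf 1\{\text{the user is }u\text{ and the context is not novel}\}\sum_ap_q(a)x_ax_a^\top\Big].$$

We use the matrix Chernoff bound [18]. If independent positive semidefinite $d\times d$ matrices have norm at most $1/c$ and their expectations sum to $I$, then their sum dominates $I/2$ except with probability $de^{-c/8}$.

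Take $c=\lceil8\log(dNT)\rceil$. Use $c$ copies of $U_u$, together with one matrix for each round of the second half. That matrix is $x_tx_t^\top$ if the round belongs to $u$ and is not novel, and zero otherwise. All these matrices are at most $U_u$, so the bound applies after conjugation by $(M_q\Sigma_u+cU_u)^{-1/2}$.

Write $V_u''$ for the second-half part of $V_u$. Except with probability $1/T$, all users satisfy
$$M_q\Sigma_u\preceq2V_u''+cU_u\preceq c(V_u+I/T). \tag{7}$$

The arms of an epoch do not depend on that epoch's rewards. Given its contexts and arms, the reward errors are therefore independent and 1-sub-Gaussian. They are mapped to $y-y^*$ by a matrix of norm at most 1, so Lemma 3 applies.

The binomial moment generating function gives $\mathbb E\bar n\le\log N+4M_q/N\le C\ell T/N$. The bound of Lemma 3 thus has expectation at most $Cd\ell^3\Gamma$. Combine this with (7), Step 1, the two failure probabilities and $\|\hat\phi_u-\phi_u\|\le2$:
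$$M_q\,\mathbb E\min\{1,\gamma_qF_q\}\le Cd\ell N+C\gamma_qd\ell^4\Gamma. \tag{8}$$

**Step 3: induction over epochs.** By definition, $|\mathrm{err}_q(a)|\le g(a)/2+D_q$ for every arm. So the largest estimated mean is within $D_q$ of the largest true mean, and
$$g(a)\le2\hat g_q(a)+4D_q,\qquad \hat g_q(a)\le\tfrac32g(a)+2D_q. \tag{9}$$

Every arm has $p_q(a)\ge1/(K+\gamma_q\hat g_q(a))$. It follows that
$$|\mathrm{err}_{q+1}(a)|\le\sqrt{F_q(K+\gamma_q\hat g_q(a))}\le2\gamma_qF_q+\tfrac18\big(K/\gamma_q+\hat g_q(a)\big).$$
Using (9) and $D_{q+1}\le2$, we get
$$D_{q+1}\le D_q/4+K/\gamma_q+2\min\{1,\gamma_qF_q\}.$$

Let $Q=\ell^2\sqrt{KdT\Gamma}+d\ell N$. Multiply by $M_{q+1}=2M_q$, take expectations, and use (8) and the choice of $\gamma_q$:
$$M_{q+1}\mathbb ED_{q+1}\le\tfrac12M_q\mathbb ED_q+CQ .$$
Since $M_1D_1\le2N$, we conclude that $M_q\mathbb ED_q\le CQ$ for every epoch.

**Step 4: summing the regret.** We have $\sum_ap_q(a)\hat g_q(a)\le K/\gamma_q$, and $M_q\le2T$ for every epoch that starts. By (9) and Step 1, epoch $q$ has expected regret at most
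$$2M_q\big(2K/\gamma_q+4\mathbb ED_q\big)+Cd\ell N\le CQ .$$
Hence $R(T)\le C\ell Q$. The theorem follows from $\sqrt{T\Gamma}\le\min\{\sqrt{NT},\sqrt{kT}+T\bar s\}$ and the bound on $\bar s$. ∎

### D Proofs of Theorem 3 and Corollary 1

Influence matrices form a convex set, and $\xi/2\le\lfloor1/\epsilon\rfloor\eta$. By group privacy, two matrices at $\ell_1$ distance at most $\xi/2$ give probabilities within a factor $e$ of each other. All rewards below take values in $\{-1,1\}$.

**Proof of Theorem 3.** Draw uniform signs $b_1,\dots,b_N$. Row $u$ of $\mathbf P$ puts all its weight on column 1 if $b_u=1$, and on column 2 otherwise. Set
$$\theta_1=\tfrac1{\sqrt2}(1,1),\qquad\theta_2=\tfrac1{\sqrt2}(-1,1),\qquad\theta_v=\tfrac1{\sqrt2}(0,1)\quad(v>2).$$
Offer user $u$ the arms $\pm x_u$, repeated if $K>2$, where
$$x_u=\tfrac1{\sqrt2}\big(1,\,-(1-\mu)(w^0_{u1}-w^0_{u2})\big).$$
Then $x_u^\top\phi_u=\mu b_u/2$, so a wrong choice costs $\mu$.

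Fix a round $t$. Condition on its user being $u$ and on all signs other than $b_u$. Let $P_\pm$ be the law of the history through the choice in round $t$ when $b_u=\pm1$. Let $P'$ be its law when the algorithm receives the matrix with $b_u=-1$ but the rewards follow $b_u=1$.

The probability of a history is an environment factor times an algorithm factor. The algorithm factor is the probability of those arms with the contexts and rewards held fixed. The two matrices are at distance $2\mu\le\xi/2$, so $P'\le eP_+$.

The laws $P'$ and $P_-$ differ only in the rewards of $u$. Each of her visits contributes at most $\frac\mu2\log\frac{1+\mu/2}{1-\mu/2}\le\mu^2$ to their Kullback–Leibler divergence. The total is at most $\mu^2T/N\le1/16$. By Pinsker's inequality, their total variation distance is below $1/5$. Therefore
$$P_+(\text{play }-x_u)+P_-(\text{play }x_u)\ge\frac{P'(\text{play }-x_u)+P_-(\text{play }x_u)}e\ge\frac4{5e}.$$
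The regret averaged over the signs is at least $2T\mu/(5e)\ge\frac1{30}\min\{T\xi,\sqrt{NT}\}$. ∎

**Proof of Corollary 1.** When $T\ge N/\xi$, we have $N\le\min\{T\xi,\sqrt{NT}\}$. The upper bound then follows from Theorems 1 and 2 with $s=0$. For the privacy term of the lower bound, apply Theorem 3 with $\mathbf W^0$ supported on the first two columns.

For the term $\sqrt{kT}$, split the users into $k$ groups of size at most $2N/k$. Let group $j$ put all its weight on column $j$. Work in one coordinate, with arms $\pm1$ and independent uniform $\theta_j\in\{\pm\tau\}$, where $\tau=\frac18\sqrt{k/T}$.

Flipping $\theta_j$ gives divergence at most $(2T/k)\cdot4\tau^2=1/8$, and hence total variation distance at most $1/4$. Each round is therefore played wrongly with average probability at least $3/8$, at a cost of $2\tau$. ∎

### E Proof of Theorem 4

Let $\omega=\min\{p^{-1/2},\frac1{25}\sqrt{N/T}\}$ and $\tau=\omega\sqrt p\le1$. Draw independent uniform signs $b_{uj}$ and $c_j$ for $u\le N$ and $j\le p$. Set
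$$w_{u,2j-1}=\frac{1+\tau b_{uj}}{2p},\qquad w_{u,2j}=\frac{1-\tau b_{uj}}{2p},\qquad\theta_{2j-1}=c_j,\qquad\theta_{2j}=-c_j .$$
All other weights and parameters are zero, so $\mathbf W$ has rank at most $p+1$. Arms and rewards take values $\pm1$.

We have $\phi_u=\frac\tau p\sum_jb_{uj}c_j$. Thus $\mathbb E\phi_u^2=\omega^2$ and $\mathbb E\phi_u^4\le3\omega^4$. Hölder's inequality gives $\mathbb E|\phi_u|\ge\omega/\sqrt3$.

**The release says little about each sign.** Flipping $b_{uj}$ moves $\mathbf W$ by $2\tau/p\le\xi/2$. By group privacy, the two resulting laws of $Y$ are $(1,\delta')$-indistinguishable, with $\delta'\le e\delta/\epsilon<0.003$.

Fix the other signs, and let $f_\pm$ be the densities of these two laws with respect to a common measure. The conditional mean of $b_{uj}$ is $Z=(f_+-f_-)/(f_++f_-)$. With $t_0=\tanh(1/2)$,
$$\mathbb E(|Z|-t_0)_+=\frac{1-t_0}2\sum_\pm\int(f_\pm-ef_\mp)_+\le(1-t_0)\delta' .$$
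Since $Z^2\le t_0^2+(1+t_0)(|Z|-t_0)_+$, it follows that $\mathbb EZ^2\le t_0^2+\delta'<0.466^2$.

Let $b_{-u}$ denote the signs of the other users, and put $Z_j=\mathbb E[b_{uj}\mid Y,b_{-u}]$. By Jensen's inequality, $\mathbb EZ_j^2<0.466^2$. The vector $c$ is independent of $(Y,b)$, so
$$\mathbb E\big|\mathbb E[\phi_u\mid Y,b_{-u},c]\big|=\frac\tau p\,\mathbb E\Big|\sum_jc_jZ_j\Big|\le\frac\tau p\Big(\sum_j\mathbb EZ_j^2\Big)^{1/2}\le0.466\,\omega. \tag{10}$$

**The user's own rewards add little.** Condition on the user of round $t$ being $u$, and let $a_t\in\{\pm1\}$ be the arm played. Let $\mathbb E'$ refer to a modified run in which the rewards of $u$ are fair signs. In that run, $a_t$ is conditionally independent of $(b_{uj})_j$ given $(Y,b_{-u},c)$. By (10), $\mathbb E'[a_t\phi_u]\le0.466\,\omega$.

Given $b$ and $c$, the divergence of the true run from the modified run is at most $\phi_u^2T/N$. Pinsker's inequality then gives
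$$\mathbb E[a_t\phi_u]-\mathbb E'[a_t\phi_u]\le\sqrt{2T/N}\;\mathbb E\phi_u^2\le0.057\,\omega .$$

The expected regret of round $t$ is therefore
$$\mathbb E|\phi_u|-\mathbb E[a_t\phi_u]\ge(0.577-0.466-0.057)\,\omega\ge\omega/20 .$$
Summing over $t$ and using $p\le5/\xi$ proves the bound on average over the signs, and hence for some choice of them. ∎
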